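# A Short Proof of Robust Recovery From Dithered One-bit Measurements of Manifold Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dirksen, Iwen, Krause-Solberg and Maly proved that signals on a manifold can be recovered uniformly from dithered one-bit subgaussian measurements, given a sufficiently fine geometric multi-resolution approximation of the manifold. Their theorem allows subgaussian noise and a small fraction of adversarial bit flips. We give a short proof of this theorem under a slightly weaker condition on the number of measurements. A one-sided envelope of the sign function replaces the tessellation and recovery theorems used in the original proof. As a supplement, we derive their noiseless guarantee for a two step algorithm with one additional term in the number of measurements, and show that it can fail without this term.**

## I. Introduction

Let $\mathcal M$ be a finite union of $d$-dimensional $C^1$-manifolds, $d\ge1$, contained in the Euclidean ball $\mathcal B(\mathbf 0,R)\subset\mathbb R^D$. A signal $\mathbf x\in\mathcal M$ is measured through the $m$ bits

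$$q(\mathbf x)=\operatorname{sign}(\mathbf A\mathbf x+\boldsymbol\nu+\boldsymbol\tau),\tag{1}$$

where $\mathbf A$ is a subgaussian matrix, $\boldsymbol\nu$ is subgaussian noise and $\boldsymbol\tau$ is a uniform dither. An adversary may then flip some of the bits. The decoder knows $\mathcal M$ only through a Geometric Multi Resolution Analysis (GMRA) [2]. Following the Gaussian results of [3], Dirksen, Iwen, Krause-Solberg and Maly [1] showed that a rescaled back projection of the bits, projected onto a fine level of the GMRA, is close to $\mathbf x$.

This note gives a direct proof of their main theorem [1, Theorem III.3]. The original argument combines a hyperplane tessellation theorem and a robust recovery theorem, both extracted from proofs of Dirksen and Mendelson [4], with entropy integral bounds for the GMRA. We know of no other proof. Later work on uniform recovery treats other estimators. It uses product process inequalities and, for the sharper rates, embedding theorems [5], or a covering argument for multiplier processes with Gaussian matrices [6].

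We instead bound each term of the back projection by one explicit random variable. This reduces the quantization, the noise and the bit flips to a scalar expectation and Hoeffding's inequality. We never estimate the Hamming distance between the measurements of two signals in proving the main theorem. Its only non-elementary input is Talagrand's comparison inequality, on which [4] also relies. We apply it once, to a linear process, to bring in the Gaussian complexity that appears in the statement.

## II. Preliminaries

We write $d_H$ for the Hamming distance, $[n]=\{1,\dots,n\}$, and $\operatorname{sign}(0)=1$. For a standard Gaussian vector $\mathbf g$ we put $\gamma(H)=\mathbb E\sup_{\mathbf h\in H}|\langle\mathbf g,\mathbf h\rangle|$. We set

$$\mathcal M_r=(\mathcal M-\mathcal M)\cap\mathcal B(\mathbf 0,r),\qquad \|X\|_{\psi_2}=\sup_{p\ge1}\|X\|_{L_p}/\sqrt p .$$

A set is $\varepsilon$-separated if its pairwise distances exceed $\varepsilon$.

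The rows $\mathbf a_i$ of $\mathbf A$ are i.i.d., centered, isotropic and $L$-subgaussian, so that $\|\langle\mathbf a_i,\mathbf z\rangle\|_{\psi_2}\le L\|\mathbf z\|_2$. The $\nu_i$ are i.i.d. and centered, with variance $\sigma^2$ and $\|\nu_i\|_{\psi_2}\le L\sigma$. The $\tau_i$ are i.i.d. uniform on $[-\lambda,\lambda]$, and $\mathbf A,\boldsymbol\nu,\boldsymbol\tau$ are independent. The positive constants $c,C$, and those hidden in $\lesssim$ and $\simeq$, depend only on $L$ and may change between occurrences.

We use the form of the GMRA axioms given in [1].

**Definition II.1.** *A GMRA approximation of $\mathcal M$ consists, for each level $j\in[J]$, of centers $\mathcal C_j=\{\mathbf c_{j,k}\}_{k\in[K_j]}$ and $d$-dimensional affine subspaces $P_{j,k}\ni\mathbf c_{j,k}$, with orthogonal projections $\mathbb P_{j,k}$. Let $k_j(\mathbf z)$ be the index of a center in $\mathcal C_j$ nearest to $\mathbf z$. For absolute constants $C_0,C_1,C_2$ the following are required.*

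*(a) $K_j\le C_02^{dj}$.*

*(b) Each $\mathbf z\in\mathcal M$ has a constant $C_{\mathbf z}$ with $\|\mathbf z-\mathbb P_{j,k_j(\mathbf z)}(\mathbf z)\|_2\le C_{\mathbf z}2^{-2j}$ for all $j$.*

*(c) For all $j$ beyond some $j_0\in[J-1]$, the centers lie within $C_12^{-j-2}$ of $\mathcal M$.*

*(d) Each $\mathbf z\in\mathcal M$ has a constant $\tilde C_{\mathbf z}$ with $\|\mathbf z-\mathbb P_{j,k}(\mathbf z)\|_2\le\tilde C_{\mathbf z}2^{-j/2}$ whenever*
$$\|\mathbf z-\mathbf c_{j,k}\|_2\le C_2\sqrt{j+\log R}\,\max\{\|\mathbf z-\mathbf c_{j,k_j(\mathbf z)}\|_2,\ C_12^{-j-1}\}.$$

The main theorem needs only (a) and (b). We put

$$U_j=\bigcup_{k\in[K_j]}P_{j,k}\cap\mathcal B(\mathbf 0,2R).$$

Let $j_*$ be the first $j>j_0$ for which the $C_12^{-j-2}$-neighbourhood of $\mathcal M$ lies in $\mathcal B(\mathbf 0,2R)$. Then $\mathcal C_j\subset\mathcal B(\mathbf 0,2R)$ for $j\ge j_*$.

We recall four standard facts. The first three can be found in [10, Chapters 2 and 4]. The last is [11, Theorem 4.1], applied to $H\cup\{\mathbf 0\}$.

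*Tails.* If $\|X\|_{\psi_2}\le K$, then $P(|X|>s)\le2e^{-cs^2/K^2}$. By Cauchy–Schwarz,
$$\|X1_{\{|X|>s\}}\|_{L_2}\le\|X\|_{L_4}P(|X|>s)^{1/4}\lesssim Ke^{-cs^2/K^2}.\tag{2}$$

*Hoeffding's inequality.* If $X_1,\dots,X_n$ are independent and $\|X_i\|_{\psi_2}\le K$, then $\|\sum_i(X_i-\mathbb EX_i)\|_{\psi_2}\lesssim K\sqrt n$.

*Volume bound.* An $\varepsilon$-separated subset of an $n$-dimensional ball of radius $\rho$ has at most $(1+2\rho/\varepsilon)^n$ points.

*Talagrand's comparison inequality.* Suppose that $\|\langle\mathbf X,\mathbf z\rangle\|_{\psi_2}\le K\|\mathbf z\|_2$ for all $\mathbf z$. If $H\subset\mathcal B(\mathbf 0,r)$ and $\alpha\ge0$, then with probability at least $1-e^{-\alpha^2}$,
$$\sup_{\mathbf h\in H}|\langle\mathbf X,\mathbf h\rangle|\lesssim K(\gamma(H)+\alpha r).\tag{3}$$

Finally, the dither enters through the familiar identity
$$\lambda\,\mathbb E\operatorname{sign}(v+\tau_i)=\phi(v):=\max\{-\lambda,\min\{v,\lambda\}\},\qquad v\in\mathbb R.\tag{4}$$

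## III. Main Results

We write a signal as $\mathbf z+\mathbf h$, where $\mathbf z$ lies in a finite net and $\mathbf h$ is short. As in [4], [9], the starting point is that $\mathbf A\mathbf h$ has few large entries. Estimates of this kind are well known, and the version we need has a quick proof.

**Lemma III.1.** *Let $H\subset\mathcal B(\mathbf 0,r)$, $0<\beta\le1$, and*
$$t\ge C\Big(\frac{\gamma(H)}{\sqrt{\beta m}}+r\sqrt{\log(e/\beta)}\Big)$$
*with $C$ large enough. With probability at least $1-e^{-\beta m}$, for every $\mathbf h\in H$ at most $\beta m$ indices satisfy $|\langle\mathbf a_i,\mathbf h\rangle|>t$.*

*Proof:* Let $n=\lceil\beta m\rceil$. There are $2^n\binom mn\le(2e/\beta)^n$ vectors $\mathbf v\in\{-1,0,1\}^m$ with exactly $n$ nonzero entries. By Hoeffding's inequality, (3) applies to each $\mathbf A^T\mathbf v$ with $K\simeq\sqrt n$. Take $\alpha^2=3n\log(e/\beta)$ and a union bound. With probability at least $1-e^{-n}$, we obtain $\langle\mathbf v,\mathbf A\mathbf h\rangle\le nt$ for all such $\mathbf v$ and all $\mathbf h\in H$. If $n$ entries of $\mathbf A\mathbf h$ exceeded $t$ in absolute value, their signs would give a vector $\mathbf v$ violating this bound. ■

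The next result is the heart of the proof. To bound the back projection in a direction $\mathbf u$, we replace each small entry $\langle\mathbf a_i,\mathbf h\rangle$ by its worst possible value, $t\operatorname{sign}\langle\mathbf a_i,\mathbf u\rangle$. This removes $\mathbf h$ from the problem and, by (4), moves the mean by at most $t$. The device is a one-sided form of bracketing [8]. Shifted thresholds were used for tessellations by Plan and Vershynin in their soft Hamming distance [7].

**Theorem III.2.** *There are constants $\kappa_0\ge3e$ and $\kappa_1\ge1$, depending only on $L$, with the following property. Let $0<\delta\le3R$ and*
$$\lambda\ge\kappa_0(\sigma+R)\sqrt{\log(\kappa_0(\sigma+R)/\delta)}.$$
*Put $\ell=\log(e\lambda/\delta)$ and $\beta=\delta/(\lambda\sqrt\ell)$. Let $Z\subset\mathcal B(\mathbf 0,R)$ and $W\subset\mathbb S^{D-1}$ be finite, let $H\subset\mathcal B(\mathbf 0,\delta/\sqrt\ell)$, and assume*
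$$m\ge\frac{\lambda^2\log(|Z||W|)}{\delta^2}+\frac{\lambda\sqrt\ell\,\gamma^2(H)}{\delta^3}.\tag{5}$$
*Then, with probability at least $1-3\exp(-m\delta^2/\lambda^2)$,*
$$\Big\langle\frac\lambda m\mathbf A^T\mathbf y-\mathbf z,\mathbf u\Big\rangle\le\kappa_1\delta$$
*for all $\mathbf z\in Z$, $\mathbf u\in W$, $\mathbf h\in H$ and $\mathbf y\in\{-1,1\}^m$ with $d_H(\mathbf y,q(\mathbf z+\mathbf h))\le\beta m$.*

*Proof:* Since $\lambda\ge\delta$, we have $1\le\ell\le\lambda/\delta$. Hence $\delta^2/\lambda^2\le\beta\le1$ and $\log(e/\beta)\le2\ell$. By (5), $\gamma(H)\le\delta\sqrt{\beta m}$. So the event of Lemma III.1 holds for some $t\simeq\delta$, with probability at least $1-\exp(-m\delta^2/\lambda^2)$.

Fix $\mathbf z\in Z$ and $\mathbf u\in W$. Write $b_i=\langle\mathbf a_i,\mathbf u\rangle$ and $\xi_i=\langle\mathbf a_i,\mathbf z\rangle+\nu_i$, and let $s$ be a large constant multiple of $\sqrt\ell$. Define the i.i.d. variables
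$$F_i=b_i\operatorname{sign}\big(\xi_i+\tau_i+t\operatorname{sign}(b_i)\big)+2|b_i|1_{\{|b_i|>s\}}.$$

*Domination.* Let $\mathbf h$ and $\mathbf y$ be as in the statement. On the event above, all but $2\beta m$ indices satisfy both
$$y_i=\operatorname{sign}(\xi_i+\tau_i+\langle\mathbf a_i,\mathbf h\rangle)\quad\text{and}\quad|\langle\mathbf a_i,\mathbf h\rangle|\le t.$$
For these indices $y_ib_i\le F_i$, because the sign function is nondecreasing. For the others we use $y_ib_i\le|b_i|\le F_i+2s$, which always holds. As $\lambda\beta s\lesssim\delta$,
$$\frac\lambda m\langle\mathbf A^T\mathbf y,\mathbf u\rangle\le\frac\lambda m\sum_{i=1}^mF_i+C\delta.\tag{6}$$

*Expectation.* The function $\phi$ is $1$-Lipschitz, so $|\phi(\xi_i\pm t)-\xi_i|\le t+|\xi_i|1_{\{|\xi_i|>\lambda\}}$. Moreover, $\mathbb Eb_i\xi_i=\langle\mathbf z,\mathbf u\rangle$ and $\mathbb Eb_i^2=1$. Integrating over $\tau_i$ by (4) and using Cauchy–Schwarz, we get
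$$\lambda\,\mathbb EF_i\le\langle\mathbf z,\mathbf u\rangle+t+\|\xi_i1_{\{|\xi_i|>\lambda\}}\|_{L_2}+2\lambda\|b_i1_{\{|b_i|>s\}}\|_{L_2}.$$
We apply (2), noting that $\|\xi_i\|_{\psi_2}\le L(\sigma+R)$. If $\kappa_0$ and $s/\sqrt\ell$ are large enough, the first norm is $\lesssim(\sigma+R)e^{-c\lambda^2/(\sigma+R)^2}\le\delta$, and the second is $\lesssim e^{-\ell}\le\delta/\lambda$. Thus
$$\lambda\,\mathbb EF_i\le\langle\mathbf z,\mathbf u\rangle+C\delta.\tag{7}$$

*Concentration.* Since $|F_i|\le3|b_i|$, Hoeffding's inequality gives
$$\frac\lambda m\sum_{i=1}^m(F_i-\mathbb EF_i)\le C\delta\tag{8}$$
with probability at least $1-2\exp(-2m\delta^2/\lambda^2)$. By (5) there are at most $\exp(m\delta^2/\lambda^2)$ pairs $(\mathbf z,\mathbf u)$. Take a union bound over them and add (6), (7) and (8). ■

The guarantee for the first algorithm of [1] now follows by a deterministic argument.

> **Algorithm 1: Exhaustive search [1]**
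>
> Given the observed bits $\mathbf y_c$, compute $\mathbf w=\frac\lambda m\mathbf A^T\mathbf y_c$. Output a point $\mathbf x^\#\in U_j$ nearest to $\mathbf w$.

**Theorem III.3.** *There are constants $c_0,\dots,c_3>0$, depending only on $L$, with the following property. Fix $0<\delta\le3R$ and $C^*>0$, let*
$$\lambda\ge c_1(\sigma+R)\sqrt{\log(c_1(\sigma+R)/\delta)},$$
*and put $\ell=\log(e\lambda/\delta)$. Let $0<r\le c_0\delta/\sqrt\ell$ and $0\le\tilde\beta\le c_0\delta/(\lambda\sqrt\ell)$. Suppose that the level $j$ satisfies $2^{2j}\ge4C^*/r$ and that*
$$m\ge c_2\Big(\frac{\lambda^2d\,(j+\log(eR/r))}{\delta^2}+\frac{\lambda\sqrt\ell\,\gamma^2(\mathcal M_r)}{\delta^3}\Big).\tag{9}$$
*Then, with probability at least $1-3\exp(-c_3m\delta^2/\lambda^2)$, Algorithm 1 achieves*
$$\|\mathbf x-\mathbf x^\#\|_2\le\delta$$
*for all $\mathbf x\in\mathcal M$ with $C_{\mathbf x}\le C^*$ and all $\mathbf y_c\in\{-1,1\}^m$ with $d_H(\mathbf y_c,q(\mathbf x))\le\tilde\beta m$.*

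*Proof:* Put $\kappa=4\kappa_1+6$, $\delta'=\delta/\kappa$ and $\ell'=\log(e\lambda/\delta')\simeq\ell$. For $c_0$ small enough we have $r\le\delta'/\sqrt{\ell'}\le R$ and $\tilde\beta\le\delta'/(\lambda\sqrt{\ell'})$.

Let $T$ be the set of points of $\mathcal M$ within distance $r/4$ of $U_j$. If $C_{\mathbf x}\le C^*$, then by (b) the point $\mathbb P_{j,k_j(\mathbf x)}(\mathbf x)$ is within $r/4$ of $\mathbf x$, and so belongs to $U_j$. Thus $T$ contains all the signals in question, and we may assume that it is nonempty.

Let $Z$ be a maximal $r$-separated subset of $T$. Moving its points to nearest points of $U_j$ leaves them $r/2$-separated, so
$$|Z|\le K_j(1+8R/r)^d.$$
Each of the $K_j^2$ spaces $V=\operatorname{span}(P_{j,k}\cup P_{j,k'})$ has dimension at most $2d+2$. Choose a maximal $1/2$-separated subset of the unit sphere of each, and let $W$ be their union. Then $|W|\le K_j^25^{2d+2}$, and the orthogonal projection $\mathbb P_V$ onto any such $V$ satisfies
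$$\|\mathbb P_V\mathbf p\|_2\le2\max_{\mathbf u\in W}\langle\mathbf p,\mathbf u\rangle,\qquad\mathbf p\in\mathbb R^D.\tag{10}$$
To see this, take $\mathbf u\in W\cap V$ within $1/2$ of the direction of $\mathbb P_V\mathbf p$.

By (a), $\log(|Z||W|)\lesssim d(j+\log(eR/r))$. So, for $c_1=\kappa\kappa_0$ and $c_2$ large, Theorem III.2 applies with accuracy $\delta'$ and $H=\mathcal M_r$. Its event has the stated probability, with $c_3=\kappa^{-2}$. We claim that on this event, for every $\mathbf x\in\mathcal M$, every admissible $\mathbf y_c$ and all $\tilde{\mathbf x},\mathbf v\in U_j$,
$$\|\mathbf x-\tilde{\mathbf x}\|_2\le r/4\ \text{ and }\ \|\mathbf w-\mathbf v\|_2\le\|\mathbf w-\tilde{\mathbf x}\|_2\quad\Longrightarrow\quad\|\mathbf x-\mathbf v\|_2\le\delta.\tag{11}$$
The theorem is the case $\mathbf v=\mathbf x^\#$.

Assume the left side of (11). Then $\mathbf x\in T$, so $\mathbf x=\mathbf z+\mathbf h$ with $\mathbf z\in Z$ and $\mathbf h\in\mathcal M_r$, and $\|\mathbf z-\tilde{\mathbf x}\|_2\le5r/4$. As usual for projection estimators (see, e.g., [12]), expanding the squares gives
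$$\|\mathbf v-\tilde{\mathbf x}\|_2^2\le2\langle\mathbf w-\tilde{\mathbf x},\mathbf v-\tilde{\mathbf x}\rangle.$$
The vector $\mathbf v-\tilde{\mathbf x}$ lies in one of the spaces $V$. By (10) and Theorem III.2,
$$\|\mathbf v-\tilde{\mathbf x}\|_2\le4\max_{\mathbf u\in W}\langle\mathbf w-\tilde{\mathbf x},\mathbf u\rangle\le4\kappa_1\delta'+5r.$$
Hence $\|\mathbf x-\mathbf v\|_2\le4\kappa_1\delta'+6r\le\delta$. ■

**Remark III.4.** *Theorem III.3 implies [1, Theorem III.3]. That result takes $r=c_0\delta/\ell$, which is admissible here. Its bound on $m$ has $\ell^{3/2}$ in place of $\sqrt\ell$ in (9), and a third term involving the covering number of $\mathcal M$. It also assumes symmetric rows and $j>j_*$, and its error bound is $\delta+C_{\mathbf x}2^{-2j}$. The restriction $\delta\le3R$ loses nothing, since $\|\mathbf x-\mathbf x^\#\|_2\le3R$ always.*

This completes the proof of the main theorem. In the rest of the note we apply the same tools to the faster second algorithm of [1]. As in [1], we now assume $\boldsymbol\nu=\mathbf 0$ and $\mathbf y_c=q(\mathbf x)$.

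> **Algorithm 2: Two step method [1]**
>
> I. Choose $k'\in[K_j]$ minimizing $d_H(q(\mathbf c_{j,k}),\mathbf y_c)$. If the minimum is zero, output $\mathbf x^*=\mathbf c_{j,k'}$.
>
> II. Otherwise, output the point $\mathbf x^*\in P_{j,k'}\cap\mathcal B(\mathbf 0,2R)$ nearest to $\mathbf w=\frac\lambda m\mathbf A^T\mathbf y_c$.

Step II is covered by (11), whose proof did not use the condition $2^{2j}\ge4C^*/r$. For Step I we prove a variant of [4, Theorem 1.1], following the net strategy of that paper.

**Lemma III.5.** *Let $j>j_*$, $0<\theta\le3R$, $\lambda\ge24L^2R$, and*
$$m\ge\kappa_2\lambda\theta^{-3}\log(e\lambda/\theta)\,(\gamma^2(\mathcal M)+R^2jd),$$
*where $\kappa_2$ is a large constant depending only on $L$. With probability at least $1-4\exp(-cm\theta/\lambda)$, all $\mathbf x\in\mathcal M$ and $\mathbf c\in\mathcal C_j$ satisfy*
$$\frac{\|\mathbf x-\mathbf c\|_2-\theta}{32L^2}\le\frac\lambda m\,d_H(q(\mathbf x),q(\mathbf c))\le\|\mathbf x-\mathbf c\|_2+\theta.\tag{12}$$

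*Proof:* Let $\eta=\theta/\kappa$, where $\kappa\ge1$ will be chosen at the end. Put $\beta=\eta/\lambda$ and $\rho=\eta/\sqrt{\log(e/\beta)}$. Isotropy forces $L^2\ge1/2$, so $\beta\le1$. Let $Z$ be a maximal $\rho$-separated subset of $\mathcal M$. Sudakov's inequality [10, Section 7.4] states that $\log|Z|\lesssim\gamma^2(\mathcal M)/\rho^2$. Also $\gamma(\mathcal M_\rho)\le2\gamma(\mathcal M)$. So, if $\kappa_2$ is large in terms of $\kappa$,
$$\beta m\ge\log(|Z|K_j)+\gamma^2(\mathcal M_\rho)/\eta^2.$$
In particular, Lemma III.1 applies to $H=\mathcal M_\rho$ with $t=C\eta$. Here and below $C$ does not depend on $\kappa$.

For $\mathbf z\in Z$ and $\mathbf c\in\mathcal C_j$ consider the binomial variables
$$N_{\mathbf z}=|\{i:|\langle\mathbf a_i,\mathbf z\rangle+\tau_i|\le t\}|,\qquad N_{\mathbf z,\mathbf c}=d_H(q(\mathbf z),q(\mathbf c)).$$
The first has success probability at most $t/\lambda$. The success probability $p$ of the second satisfies
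$$\frac{\|\mathbf z-\mathbf c\|_2}{8L^2}\le2\lambda p=\mathbb E|\phi(\langle\mathbf a_1,\mathbf z\rangle)-\phi(\langle\mathbf a_1,\mathbf c\rangle)|\le\|\mathbf z-\mathbf c\|_2.\tag{13}$$
Only the lower bound needs an argument. For $b=\langle\mathbf a_1,\mathbf z-\mathbf c\rangle$, Hölder's inequality $\|b\|_{L_2}^3\le\|b\|_{L_1}\|b\|_{L_4}^2$ gives $\mathbb E|b|\ge\|\mathbf z-\mathbf c\|_2/(4L^2)$. The event that $\phi$ changes one of its two arguments has probability at most $5R^2/\lambda^2$, by Chebyshev's inequality. By Cauchy–Schwarz it contributes at most $\|\mathbf z-\mathbf c\|_2/(8L^2)$ to $\mathbb E|b|$. This proves (13).

A binomial variable $N$ with mean $\mu$ has $\mathbb Ee^N\le e^{2\mu}$ and $\mathbb Ee^{-N}\le e^{-\mu/2}$. So each of the bounds $N\le2\mu+2\beta m$ and $N\ge\mu/2-2\beta m$ fails with probability at most $e^{-2\beta m}$. With probability at least $1-3e^{-\beta m}$, the upper bound holds for all $N_{\mathbf z}$ and both bounds hold for all $N_{\mathbf z,\mathbf c}$.

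Intersect this event with that of Lemma III.1. Given $\mathbf x$, choose $\mathbf z\in Z$ within $\rho\le\eta$ of it. Then $d_H(q(\mathbf x),q(\mathbf z))\le\beta m+N_{\mathbf z}\le C\beta m$. The triangle inequality and (13) yield
$$\frac{\|\mathbf x-\mathbf c\|_2}{32L^2}-C\eta\le\frac\lambda m\,d_H(q(\mathbf x),q(\mathbf c))\le\|\mathbf x-\mathbf c\|_2+C\eta.$$
For $\kappa$ large this gives (12). ■

**Theorem III.6.** *There are constants $f_0,\dots,f_4>0$, depending only on $L$, with the following property. Fix $0<\delta\le3R$ and $\tilde C^*>0$. Let $\lambda\ge f_2R\sqrt{\log(f_2R/\delta)}$ and $0<r\le f_0\delta/\sqrt{\log(e\lambda/\delta)}$. Suppose that $j>j_*$, $2^{j/2}\ge4\tilde C^*/r$ and $C_2\sqrt{j+\log R}\ge f_1$. Put $\theta=C_12^{-j-1}$ and assume*
$$m\ge f_3\Big[\frac{\lambda^2d\,(j+\log(eR/r))}{\delta^2}+\frac{\lambda\log(e\lambda/\theta)}{\theta^3}(\gamma^2(\mathcal M)+R^2jd)\Big].\tag{14}$$
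*Then, with probability at least $1-3\exp(-f_4m\delta^2/\lambda^2)-4\exp(-f_4m\theta/\lambda)$, for every $\mathbf x\in\mathcal M$ with $\tilde C_{\mathbf x}\le\tilde C^*$, Algorithm 2 with input $\operatorname{sign}(\mathbf A\mathbf x+\boldsymbol\tau)$ achieves*
$$\|\mathbf x-\mathbf x^*\|_2\le\max\{\delta,\theta\}.$$

*Proof:* Since $\|\mathbf x^*\|_2\le2R$, we may assume $\theta\le3R$. We work on the event where (12) holds and (11) holds with $\max\{\delta,\theta\}$ in place of $\delta$. As $\gamma(\mathcal M_r)\le2\gamma(\mathcal M)$, condition (14) implies (9) for this accuracy. So the event has the stated probability.

If the algorithm stops in Step I, then (12) gives $\|\mathbf x-\mathbf x^*\|_2\le\theta$. Otherwise, (12) and the minimality of $k'$ give
$$\|\mathbf x-\mathbf c_{j,k'}\|_2\le\theta+32L^2\big(\|\mathbf x-\mathbf c_{j,k_j(\mathbf x)}\|_2+\theta\big).$$
With $f_1=64L^2+1$, property (d) shows that $\tilde{\mathbf x}=\mathbb P_{j,k'}(\mathbf x)$ is within $r/4$ of $\mathbf x$. In particular, $\tilde{\mathbf x}\in P_{j,k'}\cap\mathcal B(\mathbf 0,2R)$. Now apply (11) with $\mathbf v=\mathbf x^*$. ■

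Theorem III.6 gives [1, Theorem III.7] except in one respect: that statement does not contain the term $\lambda^2dj/\delta^2$ of (14). The last term of (14) absorbs it when $\lambda\theta^3\lesssim R^2\delta^2\log(e\lambda/\theta)$. In general it cannot simply be deleted, because the selected subspace varies with the signal.

**Remark III.7.** Here is a counterexample to the statement without this term. Take $\mathbf A$ standard Gaussian, $d=R=C_1=1$, $\delta=1/4$, $J=j$ and $\lambda=2^{4j}$, and let $j\to\infty$. In $\mathbb R^{2^j+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_{2^j}$, set
$$\mathcal M=\{s\mathbf e_0:0<s<1\},\quad\mathbf c_{i,k}=(k-\tfrac12)2^{-i}\mathbf e_0,\quad P_{i,k}=\mathbf c_{i,k}+\mathbb R\mathbf e_k$$
for $i\in[j]$ and $k\in[2^i]$. This is a GMRA with $C_{\mathbf z}=4^j$ and $\tilde C_{\mathbf z}=C_2$. For a large fixed $C_2$, the hypotheses of [1, Theorem III.7] hold with $r\simeq1/j$ and $m\simeq\lambda^2\log j$. That statement predicts a uniform error of at most $1/4+o(1)$ with probability $1-o(1)$.

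Consider the signals $\mathbf x_k=\mathbf c_{j,k}+2^{-j-2}\mathbf e_0$. Every other center of level $j$ is at least three times as far from $\mathbf x_k$ as $\mathbf c_{j,k}$ is. By the identity in (13), $d_H(q(\mathbf x_k),q(\mathbf c_{j,l}))$ is binomial with mean
$$(1+o(1))\,\frac{m\|\mathbf x_k-\mathbf c_{j,l}\|_2}{\sqrt{2\pi}\,\lambda}\gtrsim2^{3j},$$
uniformly in $k$ and $l$. By Chebyshev's inequality, with probability $1-o(1)$ all $4^j$ of these variables lie between $2/3$ and $4/3$ times their means. Then, for every $\mathbf x_k$, the algorithm selects $k'=k$ and performs Step II. Its error is at least $\min\{1,|w_k|\}$, where $w_k=\frac\lambda m\langle q(\mathbf x_k),\mathbf A\mathbf e_k\rangle$.

Given $\mathbf A\mathbf e_0$ and $\boldsymbol\tau$, the $2^j$ variables $w_k$ are independent centered Gaussians of variance $\lambda^2/m\simeq1/\log j$. Each exceeds $1$ with probability at least $j^{-C}$. So, with probability $1-o(1)$, some $\mathbf x_k$ is recovered with error at least $1$.
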